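\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{\mathbb{V}ar}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}

\title{\sc Gaps Can Improve the Wild Bootstrap:\\ Optimal Variance Rates for Trends with Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a wild bootstrap can estimate the variance of a kernel trend estimator at a fixed point, if its unit-variance multipliers may depend on the pattern of missing data but not on the observed values. The errors are independent of the pattern, have autocovariances bounded by a multiple of $\phi^k$, and satisfy standard cumulant and nondegeneracy conditions. For weights of comparable size we determine the minimax relative mean squared error, up to constants, for every pattern. If the pattern is a Markov chain that remains in the missing state with probability $q$, and the window has length of order $T$, the rate is $T^{-4/5}$ for $\phi>q$, $T^{-4/5}(\log T)^{-2/5}$ for $\phi=q$, and $T^{-(2+2a)/(3+2a)}$ with $a=\log\phi/\log q$ for $\phi<q$. Long gaps thus break the $T^{-4/5}$ barrier, which holds with complete data and for all multipliers that are stationary in calendar time. For $\phi<q$ it is rate optimal to keep the multiplier constant and redraw it after each long gap. For $\phi>q$, equal weights and Gaussian AR(1) errors, we find the exact optimal constant. The optimal schemes are tuned with knowledge of $\phi$ and the law of the gaps.
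\end{abstract}

\section{Introduction}
Many environmental series can only be recorded in favorable weather. In the ethane series of Friedrich, Smeekes and Urbain (2020), henceforth FSU, about 70\% of the days are missing. FSU construct confidence bands for its trend with the autoregressive wild bootstrap (AWB) of Smeekes and Urbain (2014). They generate AR(1) multipliers for every calendar day and use those that fall on observed days, so the multipliers ignore the missing data pattern. They also notice in their simulations that coverage improves when data are missing, because gaps weaken the dependence between successive observations.

This observation suggests a question. A wild bootstrap incurs bias whenever two correlated errors receive different multipliers. Across a long gap the errors are almost uncorrelated, so the multiplier can change there at almost no cost. How much can be gained by exploiting this, and what are the best multipliers for a given pattern?

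For complete data the limits are well known. The variance of the dependent wild bootstrap (DWB) of Shao (2010) is a lag window estimator with a positive semidefinite window. From $T$ observations such estimators have at best a mean squared error of order $T^{-4/5}$, and the quadratic spectral window has the smallest constant (Priestley, 1962; Andrews, 1991). The tapered block bootstrap has the same rate (Paparoditis and Politis, 2001). Faster rates require indefinite windows (Politis and Romano, 1995), which are not the correlations of any multipliers. Work on incomplete or irregularly spaced data keeps the lag window and applies it to calendar time or to the index of the observation; see Shao (2010), Datta and Du (2012) and Rho and Vogelsang (2019). The recent two-point multipliers of Nishi and Yamagata (2026) are stationary as well.

In this paper we optimize over all correlation matrices of the multipliers. The criterion is the relative mean squared error of the bootstrap variance, for errors that are independent of the pattern and whose autocovariances decay at least like $\phi^k$. We assign to a gap of $G$ days the resistance $\phi^{-G}$. For any pattern and comparable weights, multipliers that move in proportion to resistance are optimal up to a constant. For the Markov pattern that FSU fit to their data, in which a missing day is followed by another with probability $q$, the optimal rate changes at $\phi=q$. If $\phi<q$, it is polynomially faster than $T^{-4/5}$, and it approaches $T^{-1}$ as $\phi/q\to0$ with $q$ fixed. The best rate for the AWB in calendar time is $T^{-2/3}$. If $\phi>q$, we obtain the exact optimal constant for equal weights and Gaussian AR(1) errors. To our knowledge it has not been noticed before that missing data can improve the attainable rate.

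The closest statistical work is that of Leung (2023), who shows that a fixed number of network clusters are asymptotically independent when their conductance is low, and relates this to the spectrum of the graph Laplacian. M\"uller and Watson (2022) adapt a variance estimator to the sampling locations through principal components. Neither derives the rates studied here. The mechanism behind our threshold comes from physics. The bias of the bootstrap is the energy of the multipliers in the resistor network of one-dimensional Mott hopping, which is diffusive exactly when the mean resistance of a gap is finite (Caputo and Faggionato, 2009). The anomalous scaling on the other side is studied by Alexander et al.\ (1981), Kawazu and Kesten (1984) and Croydon, Fukushima and Junk (2023). We borrow these ideas, but our proofs do not rely on the results of these papers.

Section \ref{sec:model} states the model and Section \ref{sec:inference} the bootstrap algorithms. Section \ref{sec:theory} contains the main results, Section \ref{sec:num} a numerical illustration and Section \ref{sec:concl} our conclusions. Proofs are in Appendix A.

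We write $\E_D$, $\P_D$ and $\var_D$ for operations conditional on the missing data pattern, and $\|X\|_2=(\E_DX^2)^{1/2}$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. Positive constants $c$ and $C$ may change between lines and depend only on the constants in the assumptions. We write $X_n\asymp_pb_n$ if $X_n/b_n$ and $b_n/X_n$ are both $O_p(1)$.

\section{Trend Model with Missing Data}\label{sec:model}
Let
\[
y_t=m(t/n)+z_t,\qquad t=1,\dots,n,
\]
and let $D_t=1$ if $y_t$ is observed and $D_t=0$ otherwise. We denote the observed dates by $t_i$ and the gaps by $G_i=t_{i+1}-t_i$. Fix $\phi\in(0,1)$ and $L\ge(1+\phi)/(1-\phi)$.

\begin{assumption}\label{as:err}
The errors are independent of $\{D_t\}$. Their law belongs to the class $\cP$ of laws with mean zero and finite fourth moments such that
\begin{enumerate}
\item[(i)] $|\E z_sz_t|\le L\phi^{|s-t|}$ for all $s,t$;
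\item[(ii)] $\sup_t\sum_{s_1,s_2,s_3}|\operatorname{cum}(z_t,z_{s_1},z_{s_2},z_{s_3})|\le L$;
\item[(iii)] $\var(\sum_tx_tz_t)\ge L^{-1}\sum_tx_t^2$ for all real $x_1,\dots,x_n$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:md}
$\{D_t\}$ is a stationary Markov chain with $q=\P(D_t=0\mid D_{t-1}=0)\in(0,1)$ and $q_1=\P(D_t=1\mid D_{t-1}=1)\in(0,1)$.
\end{assumption}

Assumption \ref{as:err} does not require stationarity. For large $L$ it covers the heteroskedastic linear processes of FSU whose moving average coefficients are $O(\phi^j)$. It always covers the Gaussian AR(1) law $P_\phi$ with $\E z_sz_t=\phi^{|s-t|}$, whose covariance matrices have eigenvalues between $(1-\phi)/(1+\phi)$ and $(1+\phi)/(1-\phi)$. All our lower bounds hold already at $P_\phi$.

Assumption \ref{as:md} is the mechanism in the simulations of FSU, and it includes independent missingness. It makes the gaps i.i.d.\ with
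\begin{equation}\label{eq:gap}
\P(G=1)=q_1,\qquad\P(G\ge g)=(1-q_1)q^{g-2},\quad g\ge2.
\end{equation}
We put $p=\P(D_t=1)=1/\E G$, and define the resistances $r_i$ and the exponent $a$ by
\[
r_i=\phi^{-G_i},\qquad a=\frac{\log\phi}{\log q}.
\]
Then $\P(r_i\ge x)\asymp x^{-1/a}$ for $x\ge1$. The mean resistance is finite if and only if $a<1$, that is, $\phi>q$.

\section{Inference on Trends}\label{sec:inference}
\subsection{The Estimator and its Bootstrap Variance}
Fix $\tau\in(0,1)$ and a bandwidth $h$, and let $T=nh$. Number the observations with $|t_i-n\tau|\le T$ from $1$ to $N$. The local constant estimator and its conditional variance are
\[
\hat m(\tau)=\sum_{i=1}^Nw_iy_{t_i},\qquad w_i=\frac{K((t_i-n\tau)/T)}{\sum_jK((t_j-n\tau)/T)},\qquad v=\var_D\hat m(\tau).
\]

\begin{assumption}\label{as:ker}
$K$ is nonnegative, symmetric and of bounded variation. It vanishes outside $[-1,1]$ and is bounded away from zero on $[-1/2,1/2]$. The bandwidth satisfies $h\to0$ and $nh^2\to\infty$.
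\end{assumption}

As in B\"uhlmann (1998) and FSU, let $\tilde m$ be the same estimator with a larger bandwidth $\tilde h$. Put $\hat z_{t_i}=y_{t_i}-\tilde m(t_i/n)$ and $y^*_{t_i}=\tilde m(t_i/n)+\xi_i^*\hat z_{t_i}$. By a \emph{wild bootstrap} we mean any choice of multipliers $\xi_i^*$ with mean zero and variance one. Their correlation matrix $\Gamma$ may depend on $\{D_t\}$, but not on the observed values. The bootstrap variance of $\hat m^*(\tau)$, and its counterpart with the true errors, are
\[
\hat V=\sum_{i,j}w_iw_j\Gamma_{ij}\hat z_{t_i}\hat z_{t_j},\qquad V=\sum_{i,j}w_iw_j\Gamma_{ij}z_{t_i}z_{t_j}.
\]
For an error law $P$ we define the risks
\[
\cR(\Gamma,P)=\E_D(V/v-1)^2,\qquad\hat\cR(\Gamma,P,m)=\E_D(\hat V/v-1)^2.
\]
With Gaussian multipliers, the centered bootstrap law is exactly $\cN(0,\hat V)$, so $\hat V/v-1$ determines its distance from $\cN(0,v)$. We first study $\cR$, and then pass to $\hat\cR$ under the following condition.

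\begin{assumption}\label{as:pilot}
$m$ belongs to the class $\mathcal M$ of twice differentiable functions with $|m'|\le L$ and $|m''|\le L$. Moreover, $\tilde h\to0$ and $h/\tilde h\to0$.
\end{assumption}

We compare four classes of correlation matrices:
\begin{itemize}
\item $\cG_{\rm all}$ contains all of them.
\item $\cG_{\rm AR}$ contains those with $\Gamma_{ij}=\gamma_i\cdots\gamma_{j-1}$ for $i<j$, where $\gamma_l\in[0,1]$. These are AR(1) multipliers with a separate coefficient for each gap.
\item $\cG_{\rm cal}$ contains those with $\Gamma_{ij}=k(t_i-t_j)$ for some autocorrelation function $k$ on $\mathbb Z$. This includes the DWB with any window and bandwidth.
\item $\cG_{\rm AWB}$ contains those with $\Gamma_{ij}=\gamma^{|t_i-t_j|}$, $\gamma\in[0,1]$.
\end{itemize}

\subsection{Multipliers Adapted to the Gaps}
Both algorithms below replace only the step of the FSU algorithm that generates the multipliers. Both run in linear time.

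\begin{algorithm}[Resistance wild bootstrap]\label{alg:res}\leavevmode
\begin{enumerate}
\item Divide the observations into consecutive blocks $B_1,\dots,B_J$. For $j<J$ let $R_j=\sum_{l\in B_j}r_l$, which includes the gap that leads to the next block.
\item Draw $\nu_1^*,\dots,\nu_J^*$ i.i.d.\ $\cN(0,1)$.
\item For $i\in B_J$ let $\xi_i^*=\nu_J^*$. For $i\in B_j$ with $j<J$ let
\[
\xi_i^*=\nu_j^*\cos\theta_i+\nu_{j+1}^*\sin\theta_i,\qquad\theta_i=\frac{\pi}{2R_j}\sum_{l\in B_j,\ l<i}r_l.
\]
\end{enumerate}
\end{algorithm}

\begin{algorithm}[Restarted wild bootstrap]\label{alg:restart}\leavevmode
\begin{enumerate}
\item Given $\ell>1$, let $g=\lceil\log\ell/\log(1/q)\rceil$, so that a proportion of order $1/\ell$ of the gaps have length at least $g$.
\item Draw the first multiplier from $\cN(0,1)$. If $G_i<g$, let $\xi_{i+1}^*=\xi_i^*$. Otherwise draw $\xi_{i+1}^*$ independently from $\cN(0,1)$.
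\end{enumerate}
\end{algorithm}

Algorithm \ref{alg:restart} is an AWB with $\gamma_i=\mathbf 1\{G_i<g\}$. It is also a wild cluster bootstrap (Cameron, Gelbach and Miller, 2008) whose clusters are separated by the long gaps.

\begin{remark}
Algorithm \ref{alg:restart} remains reasonable without geometric decay. Suppose that Assumption \ref{as:err}(i) is replaced by $|\E z_tz_{t+k}|\le\bar R(k)$ with $\sum_kk\bar R(k)<\infty$. A covariance is lost only if the two dates straddle one of the $O_p(T/\ell)$ long gaps in the window. At most $k$ pairs at distance $k$ straddle a given long gap, and none do for $k<g$. The relative bias of $V$ is therefore $O_p(\ell^{-1}\sum_{k\ge g}k\bar R(k))=o_p(1/\ell)$ as $\ell\to\infty$.
\end{remark}

\section{Asymptotic Theory}\label{sec:theory}
Our first result is nonasymptotic and makes no assumption on the pattern. For a partition $\mathcal B$ of $\{1,\dots,N\}$ into consecutive blocks, let
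\[
\Lambda(\mathcal B)=\frac1{N^2}\sum_{j\le J}|B_j|^2+\Big(\frac1N\sum_{j<J}\frac1{R_j}\Big)^2.
\]

\begin{theorem}\label{th:any}
Let Assumption \ref{as:err} hold, and let $\underline w/N\le w_i\le\bar w/N$ for all $i$, where $\underline w>0$. There are constants $c,C$, depending only on $\phi,L,\underline w,\bar w$, such that for every $N$ and all dates $t_1<\dots<t_N$,
\[
c\min_{\mathcal B}\Lambda(\mathcal B)\le\inf_{\Gamma\in\cG_{\rm all}}\cR(\Gamma,P_\phi)\le\inf_{\Gamma\in\cG_{\rm all}}\sup_{P\in\cP}\cR(\Gamma,P)\le C\min_{\mathcal B}\Lambda(\mathcal B).
\]
Algorithm \ref{alg:res} with a minimizing partition attains the upper bound.
\end{theorem}

The two terms of $\Lambda$ represent variance and squared bias. With complete data $R_j=|B_j|/\phi$, and the minimum is of order $N^{-4/5}$. So in that case nonstationary multipliers cannot improve on the rate of the DWB. The next theorem shows that with missing data they can. It allows for kernels that vanish at the edge of the window.

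\begin{theorem}\label{th:markov}
Let Assumptions \ref{as:err}--\ref{as:ker} hold, and write $\cR^*(\cG)=\inf_{\Gamma\in\cG}\sup_{P\in\cP}\cR(\Gamma,P)$. Then
\[
\cR^*(\cG_{\rm all})\asymp_p\begin{cases}T^{-4/5}&\text{if }\phi>q,\\ T^{-4/5}(\log T)^{-2/5}&\text{if }\phi=q,\\ T^{-(2+2a)/(3+2a)}&\text{if }\phi<q.\end{cases}
\]
For all $\phi$ and $q$,
\[
\cR^*(\cG_{\rm AR})\asymp_pT^{-(2+2a)/(3+2a)},\qquad\cR^*(\cG_{\rm cal})\asymp_pT^{-4/5},\qquad\cR^*(\cG_{\rm AWB})\asymp_pT^{-2/3}.
\]
The same rates hold if $\cP$ is replaced by $\{P_\phi\}$. In each case let $\ell$ be an integer such that $\ell/T$ has the order of the stated rate. The four rates are then attained, respectively, by Algorithm \ref{alg:res} with blocks of $\ell$ observations, by Algorithm \ref{alg:restart}, by $k(j)=\exp(-j^2/\ell^2)$, and by $\gamma=\exp(-1/\ell)$.
\end{theorem}

Restarting improves on the calendar AWB for all $\phi$ and $q$. If $\phi<q$, it is rate optimal among all wild bootstraps and beats every DWB by a power of $T$. The reason is that the longest of $\ell$ consecutive gaps has resistance of order $\ell^a$. Changing the multiplier there, once per $\ell$ observations, causes a relative bias of order $\ell^{-1-a}$. Spreading the change smoothly over the $\ell$ observations causes a bias of order $\ell^{-2}$. The algorithms may be run on the full sample, so that one set of multipliers serves every $\tau$.

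When $\phi>q$, the gaps affect only the constant. We determine it for equal weights. For a two-sided sequence of dates let
\begin{equation}\label{eq:ud}
u_j=\sum_{i\le j}\phi^{t_j-t_i},\qquad d_j=\sum_{i\in\mathbb Z}\phi^{|t_i-t_j|},\qquad\eta_j=\frac1{u_j(u_j-1)d_j}.
\end{equation}
Define $X_j$ by $X_0=0$ and $X_j-X_{j-1}=\eta_j$, and let $x_j=X_j+1/(u_jd_j)$. We denote the quadratic spectral window by $k_{\rm QS}(y)=\frac34\int_{-1}^1(1-\omega^2)\cos(\omega y)\,d\omega$.

\begin{theorem}\label{th:const}
Let $\{G_i\}_{i\in\mathbb Z}$ be i.i.d.\ with law \eqref{eq:gap} and independent of the errors. Let $\phi>q$, and let $w_i=1/N$ with $N$ nonrandom. Then $\bar d=\E d_0$ and $\bar\eta=\E\eta_0$ are finite, and as $N\to\infty$,
\[
N^{4/5}\inf_{\Gamma\in\cG_{\rm all}}\cR(\Gamma,P_\phi)\xrightarrow{p}\frac{(15\pi)^{4/5}}{5\,(\bar d\bar\eta)^{2/5}}.
\]
The limit is attained by $\Gamma_{ij}=k_{\rm QS}((x_i-x_j)/b)$ with $b=\bar\eta^{3/5}\bar d^{-2/5}(N/15\pi)^{1/5}$.
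\end{theorem}

The quadratic spectral window is thus still optimal, once the dates $t_j$ are replaced by the clock $x_j$. For $G_i\equiv1$ the formulas give $\bar d=(1+\phi)/(1-\phi)$ and $1/\bar\eta=\sum_{k\ge1}k^2\phi^k$, which is the constant in Andrews (1991). As $\phi\downarrow q$, $\bar\eta$ diverges and the constant tends to zero.

We now return to the residuals.

\begin{theorem}\label{th:resid}
Let Assumptions \ref{as:err}--\ref{as:pilot} hold.
\begin{enumerate}
\item[(i)] If $m$ is constant, then $\sup_{\Gamma\in\cG_{\rm all}}|\hat\cR(\Gamma,P_\phi,m)/\cR(\Gamma,P_\phi)-1|\xrightarrow{p}0$.
\item[(ii)] Each of the four schemes in Theorem \ref{th:markov}, with its value of $\ell$, satisfies
\[
\sup_{P\in\cP,\ m\in\mathcal M}\hat\cR(\Gamma,P,m)=O_p(\ell/T+\ell^2\tilde h^8).
\]
\end{enumerate}
Hence, if $\ell T\tilde h^8=O(1)$, the rates in Theorem \ref{th:markov} are also the minimax rates for $\hat\cR$ over $\cP\times\mathcal M$.
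\end{theorem}

For example, $h\asymp n^{-1/5}$ and $\tilde h\asymp n^{-1/7}$ satisfy this condition in all cases.

The gain also reaches tests. Consider the null hypothesis that $m$ equals a given function $m_0$ on the window. With Gaussian multipliers applied to $y_t-m_0(t/n)$, the bootstrap test of level $\alpha$ rejects when $|S|>\Phi^{-1}(1-\alpha/2)V^{1/2}$, where $S=\sum_iw_iz_{t_i}$ under the null.

\begin{theorem}\label{th:test}
Let Assumptions \ref{as:err}--\ref{as:ker} hold, and use Algorithm \ref{alg:restart} with $\ell\asymp T^{1/(2+a)}$. For fixed $\alpha\in(0,1)$, uniformly over the Gaussian laws in $\cP$,
\[
\P_D\big(|S|>\Phi^{-1}(1-\alpha/2)V^{1/2}\big)=\alpha+O_p\big(T^{-(1+a)/(2+a)}\big).
\]
\end{theorem}

For $\phi<q$ this is smaller than the order $T^{-2/3}$ that results from balancing the bias and variance terms of a second-order lag window with normal critical values (Sun, Phillips and Jin, 2008).

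\section{Numerical Illustration}\label{sec:num}
For AR(1) multipliers with coefficients $\gamma_i=\gamma(G_i)$, the limiting bias is available in closed form. Take equal weights and the law $P_\phi$, and let $\omega(x)=(1+x)/(1-x)$. By the ergodic theorem,
\[
Nv\to\omega(\E\phi^G),\qquad N\E_DV\to\omega(\E[\gamma(G)\phi^G]),\qquad\frac1N\sum_{i,j}\Gamma_{ij}^2\to\omega(\E\gamma(G)^2).
\]
The last limit is an effective block length. Up to constants, it determines the variance of $V$.

We use the values $q=0.8$ and $q_1=0.55$ that FSU estimate from the ethane data, and the value $\phi=0.5$ from their simulations. Then $\E x^G=0.55x+0.09x^2/(1-0.8x)$ and $a\approx3.1$, so the optimal rate is about $T^{-0.89}$. Table \ref{tab} compares Algorithm \ref{alg:restart} with the calendar AWB at equal effective block lengths. The entries are evaluations of the formulas above and involve no simulation.

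\begin{table}[h]
\centering
\begin{tabular}{@{}ccccc@{}}
\toprule
Effective&\multicolumn{2}{c}{Algorithm \ref{alg:restart}}&\multicolumn{2}{c}{Calendar AWB}\\
block length&$g$&bias&$\gamma$&bias\\
\midrule
5.9&4&$-1.3\%$&0.936&$-5.1\%$\\
12.6&7&$-0.085\%$&0.973&$-2.2\%$\\
\bottomrule
\end{tabular}
\caption{Limiting relative bias of $V$.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:concl}
Multipliers that ignore the missing data pattern are convenient, but they can lose a power of the sample size in the accuracy of the bootstrap variance. Under geometric decay of the autocovariances and Markov missingness, the best rate depends on whether the autocovariances or the gap probabilities decay faster. If the autocovariances do, restarting the multiplier after long gaps is rate optimal, and it is more accurate than any wild bootstrap can be with complete data.

Three questions remain open. Our tuning is not data driven. We have no exact constant for $\phi\le q$. Finally, we have not studied the coverage error of confidence bands, which also depends on how the smoothing bias is estimated.

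\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\section{Technical Results}
Let $A=(w_iw_j\Gamma_{ij})$, and let $\Sigma$ be the covariance matrix of $(z_{t_1},\dots,z_{t_N})$. For a set $I$ of consecutive indices define
\[
\cE_I=\sum_{l:\ l,l+1\in I}\frac{1-\Gamma_{l,l+1}}{r_l},\qquad\cF_I=\sum_{i,j\in I}\Gamma_{ij}^2.
\]
We drop the subscript when $I=\{1,\dots,N\}$, and put $\cF_1=\sum_{i,j\le N}|\Gamma_{ij}|\ge\cF$. Since $2(1-\Gamma_{ij})=\E^*(\xi_i^*-\xi_j^*)^2$, the triangle and Cauchy--Schwarz inequalities give, for $i<j$,
\begin{equation}\label{eq:cs}
1-\Gamma_{ij}\le(j-i)\sum_{l=i}^{j-1}(1-\Gamma_{l,l+1}),\qquad1-\Gamma_{ij}\le\cE_{\{i,\dots,j\}}\sum_{l=i}^{j-1}r_l.
\end{equation}

\subsection{Auxiliary Lemmas}
\begin{lemma}\label{lem:risk}
Let Assumption \ref{as:err} hold and let $0\le w_i\le\bar w/N$.
\begin{enumerate}
\item[(i)] Uniformly in $P\in\cP$, we have $v\asymp1/N$, $|\E_DV/v-1|\le C\cE/N$ and $\var_D(V/v)\le C\cF/N^2$.
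\item[(ii)] Under $P_\phi$, $\var_DV\ge c\|A\|_F^2$. If $w_i\ge\underline w/N$ on $I$, then $\cR(\Gamma,P_\phi)\ge c(\cE_I^2+\cF_I)/N^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[{\bf Proof of Lemma \ref{lem:risk}}]
The eigenvalues of $\Sigma$ lie between $1/L$ and $L(1+\phi)/(1-\phi)$, and $1/N\le\sum w_i^2\le\bar w/N$. Hence $v\asymp1/N$. Next,
\begin{equation}\label{eq:bias}
v-\E_DV=2\sum_{i<j}w_iw_j\Sigma_{ij}(1-\Gamma_{ij}).
\end{equation}
If $i\le l<j$, then $\phi^{t_j-t_i}\le\phi^{j-i-1}/r_l$. For given $l$, at most $k$ such pairs have $j-i=k$. The first inequality in \eqref{eq:cs} therefore bounds \eqref{eq:bias} in absolute value by $2L\bar w^2N^{-2}\cE\sum_kk^2\phi^{k-1}$.

For any symmetric matrix $M$, and any vector $z$ of errors at distinct dates with covariance matrix $\Sigma_z$,
\begin{equation}\label{eq:qf}
\var(z'Mz)=2\tr(M\Sigma_z)^2+\sum_{i,j,k,l}M_{ij}M_{kl}\operatorname{cum}(z_i,z_j,z_k,z_l)\le C\|M\|_F^2,
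\end{equation}
where we use $2|M_{ij}M_{kl}|\le M_{ij}^2+M_{kl}^2$ and Assumption \ref{as:err}(ii). As $\|A\|_F^2\le\bar w^4\cF/N^4$, part (i) follows.

Under $P_\phi$ all terms of \eqref{eq:bias} are nonnegative. Keeping the neighboring pairs in $I$ gives $v-\E_DV\ge2\underline w^2\cE_I/N^2$. Moreover, $\var_DV=2\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2\ge c\|A\|_F^2\ge c\cF_I/N^4$.
\end{proof}

\begin{lemma}\label{lem:alg}
In Algorithm \ref{alg:res}, the gaps $l\in B_j$ contribute at most $\pi^2/(8R_j)$ to $\cE$ if $j<J$, and nothing if $j=J$. Moreover, $\cF_1\le3\sum_j|B_j|^2$.
\end{lemma}

\begin{proof}[{\bf Proof of Lemma \ref{lem:alg}}]
The first multiplier of $B_{j+1}$ is $\nu_{j+1}^*$, which corresponds to the angle $\pi/2$ in $B_j$. So for every $l\in B_j$ with $j<J$, we have $\Gamma_{l,l+1}=\cos(\pi r_l/2R_j)\ge1-\pi^2r_l^2/(8R_j^2)$. Divide $1-\Gamma_{l,l+1}$ by $r_l$ and sum. Multipliers are uncorrelated unless their blocks are equal or adjacent, so $\cF_1\le\sum_j|B_j|^2+2\sum_j|B_j||B_{j+1}|\le3\sum_j|B_j|^2$.
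\end{proof}

\begin{lemma}\label{lem:res}
Let the gaps be i.i.d.\ with law \eqref{eq:gap}, and let $R(\ell)=r_1+\dots+r_\ell$ for $\ell\ge3$. Put $\rho_\ell=\ell$ if $a<1$, $\rho_\ell=\ell\log\ell$ if $a=1$, and $\rho_\ell=\ell^a$ if $a>1$. There is a constant $C_0$ such that
\[
\E\frac1{R(\ell)}\le\frac{C_0}{\rho_\ell},\qquad\P\big(R(\ell)\le C_0\rho_\ell\big)\ge\frac34,\qquad\P\Big(\max_{l\le\ell}r_l\le C_0\ell^a\Big)\ge\frac34.
\]
\end{lemma}

\begin{proof}[{\bf Proof of Lemma \ref{lem:res}}]
The last claim follows from $\P(r_1\ge x)\asymp x^{-1/a}$ and the union bound. Let $\psi(x)=\E\min(r_1/x,1)$. For $x\ge1$ it is of order $1/x$, $\log(ex)/x$ and $x^{-1/a}$ in the three cases, so $\ell\psi(\rho_\ell)\asymp1$. Put $\kappa=\min(1/2,1/a)$. Using $\log(exy)\le\log(ex)\log(ey)$ for $x,y\ge1$ in the case $a=1$, we obtain
\[
\ell\psi(y\rho_\ell)\le Cy^{-\kappa}\quad(y\ge1),\qquad\ell\psi(\rho_\ell/y)\ge cy^{\kappa}\quad(1\le y\le\rho_\ell).
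\]
The second claim follows from $\P(R(\ell)>x)\le\ell\psi(x)$. Since $1-e^{-u}\ge\frac12\min(u,1)$ for $u\ge0$,
\[
\P(R(\ell)\le x)\le e\E e^{-R(\ell)/x}\le e\exp(-\ell\psi(x)/2).
\]
Thus $\P(\rho_\ell/R(\ell)\ge y)\le e\exp(-cy^\kappa)$ for $1\le y\le\rho_\ell$. For $y>\rho_\ell$ the probability is zero. Integrating over $y$ gives the first claim.
\end{proof}

\subsection{Optimal Rates}
\begin{proof}[{\bf Proof of Theorem \ref{th:any}}]
The upper bound follows from Lemmas \ref{lem:risk}(i) and \ref{lem:alg}.

For the lower bound we construct a partition from a given $\Gamma$. Let $i_1=1$, and let $i_{j+1}$ be the first $i>i_j$ with $\Gamma_{i_j,i}<7/8$, as long as such an $i\le N$ exists. Start a block at each $i_j$. Every multiplier in $B_j$ is within $L_2$-distance $1/2$ of $\xi^*_{i_j}$. Any two of them therefore have correlation at least $1/2$, and $\sum_j|B_j|^2\le4\cF$. For $j<J$, \eqref{eq:cs} gives $1/8<R_j\cE_{\{i_j,\dots,i_{j+1}\}}$, so that $\sum_{j<J}1/R_j\le8\cE$. Hence $\Lambda(\mathcal B)\le64(\cE^2+\cF)/N^2$, and Lemma \ref{lem:risk}(ii) completes the proof.
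\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:markov}}]
Continue the chain beyond $n$. The first observed date $t_1$ in the window is a stopping time, so $G_1,G_2,\dots$ are i.i.d.\ and independent of the chain up to $t_1$. We have $N\le2T+1$ and, by the law of large numbers, $N/T\xrightarrow{p}2p$. Let $I=\{i:\frac23pT\le i\le\frac43pT\}$. With probability tending to one, all $t_i$ with $i\in I$ satisfy $|t_i-n\tau|\le T/2$. On this event Lemma \ref{lem:risk} applies with fixed $\bar w$ and $\underline w$.

Let $\rho$ denote $\rho_\ell$, $\ell^a$, $\ell$ and $1$ for the classes $\cG_{\rm all}$, $\cG_{\rm AR}$, $\cG_{\rm cal}$ and $\cG_{\rm AWB}$, respectively. In each case the $\ell$ of the theorem satisfies $\ell^3\rho^2\asymp T$, that is, $(T/\ell\rho)^2\asymp T\ell$. By Lemma \ref{lem:risk} it suffices to prove two claims.
\begin{enumerate}
\item[(U)] The stated scheme has $\cE=O_p(T/\ell\rho)$ and $\cF_1=O_p(T\ell)$.
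\item[(L)] With probability tending to one, every $\Gamma$ in the class has $\cE_I\ge cT/\ell\rho$ or $\cF_I\ge cT\ell$.
\end{enumerate}

We start with (U). For Algorithm \ref{alg:res}, $\cF_1\le3N\ell$. A block that starts before the window contributes at most $\pi^2/8$ to $\cE$. At most $CT/\ell$ blocks start inside the window, and their starting indices are determined by the chain up to $t_1$. Lemmas \ref{lem:alg} and \ref{lem:res} give $\E\cE\le C+CT/\ell\rho_\ell$, in which the second term dominates. For Algorithm \ref{alg:restart}, $q^g\asymp1/\ell$ and $\phi^g\asymp\ell^{-a}$. Therefore
\begin{equation}\label{eq:restart}
\E\cE\le CT\,\E\big[\phi^G\mathbf 1\{G\ge g\}\big]\le CT\ell^{-1-a},\qquad\E\cF_1\le CT\sum_{k\ge0}\P(G<g)^k\le CT\ell.
\end{equation}
For the two calendar schemes, $\cF_1\le CN\ell$, and $1-\Gamma_{l,l+1}$ is at most $G_l^2/\ell^2$ and $G_l/\ell$, respectively. As $G^2\phi^G$ is bounded, (U) follows.

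We next prove (L) for $\cG_{\rm all}$. Divide $I$ into $\lfloor|I|/\ell\rfloor$ cells of $\ell$ consecutive indices, and discard the remainder. Call a cell $B$ good if $\sum_{l\in B}r_l\le C_0\rho_\ell$. The cells are independent and their number diverges. By Lemma \ref{lem:res}, at least half of them are good with probability tending to one. This event does not involve $\Gamma$. In a good cell, either $\cE_B>1/(2C_0\rho_\ell)$, or \eqref{eq:cs} gives $\Gamma_{ij}\ge1/2$ for all $i,j\in B$, in which case $\cF_B\ge\ell^2/4$. One of these alternatives occurs in at least a quarter of the cells. Summing over these cells proves (L).

For $\cG_{\rm AR}$ we have, for $i<j$ in a cell $B$,
\[
1-\Gamma_{ij}\le\sum_{l=i}^{j-1}(1-\gamma_l)\le\cE_B\max_{l\in B}r_l.
\]
The same argument applies if we call a cell good when $\max_{l\in B}r_l\le C_0\ell^a$.

For $\cG_{\rm cal}$ and $\cG_{\rm AWB}$, let $\epsilon=1-k(1)$, where $k(j)=\gamma^{|j|}$ in the second case. With probability tending to one, at least $cT$ gaps in $I$ equal one, and then $\cE_I\ge cT\epsilon$. This gives (L) if $\epsilon\ge1/(2\ell\rho)$. Suppose instead that $\epsilon<1/(2\ell\rho)$. We have $1-k(j)\le j^2\epsilon$ for $\cG_{\rm cal}$, as in \eqref{eq:cs}, and $1-k(j)\le|j|\epsilon$ for $\cG_{\rm AWB}$. In both cases $k(j)\ge1/2$ for $|j|\le\ell$. Divide the window into at most $CT/\ell$ stretches of $\ell$ days. By the Cauchy--Schwarz inequality, at least $|I|^2\ell/(CT)$ ordered pairs from $I$ share a stretch. Hence $\cF_I\ge cT\ell$.
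\end{proof}

\subsection{The Exact Constant}
In this subsection the conditions of Theorem \ref{th:const} hold. The sequence $(u_j,d_j,\eta_j)$ is stationary and ergodic. Both $u_j$ and $d_j$ lie between $1$ and $(1+\phi)/(1-\phi)$, and $u_j-1=u_{j-1}/r_{j-1}$. Thus $\eta_j\asymp r_{j-1}$, so that $\eta_j\ge c$ and $\bar\eta<\infty$. We write
\[
\lambda=\Big(\frac{15\pi}{N\sqrt{\bar d\bar\eta}}\Big)^{2/5},\qquad\cQ(f)=\sum_{-\infty<i<j<\infty}\phi^{t_j-t_i}(f_i-f_j)^2.
\]
The theorem claims that the optimal risk is $(1+o_p(1))\lambda^2/5$, and $b^2=\bar\eta/(\bar d\lambda)$.

The first lemma reduces $\cQ$ to a sum over neighbors. Its proof uses the updating formula for a weighted sum of squares (cf.\ Welford, 1962).

\begin{lemma}\label{lem:nn}
Let $f:\mathbb Z\to\mathbb R$ vanish for $j\le0$, and let $F_j=u_j^{-1}\sum_{i\le j}\phi^{t_j-t_i}f_i$. Then
\[
f_j-F_{j-1}=u_j(F_j-F_{j-1}),\qquad\cQ(f)=\sum_j\frac{(F_j-F_{j-1})^2}{\eta_j}.
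\]
\end{lemma}

\begin{proof}[{\bf Proof of Lemma \ref{lem:nn}}]
The first identity follows from $u_jF_j=f_j+(u_j-1)F_{j-1}$. Let $S_j=\sum_{i\le j}\phi^{t_j-t_i}(f_i-F_j)^2$ and $e_j=u_j(u_j-1)(F_j-F_{j-1})^2$. Expanding the squares around $F_{j-1}$ gives
\[
S_j=\frac{S_{j-1}}{r_{j-1}}+e_j,\qquad\sum_{i<j}\phi^{t_j-t_i}(f_i-f_j)^2=\frac{S_{j-1}}{r_{j-1}}+u_je_j=S_j+(u_j-1)e_j.
\]
The first relation implies $S_j=\sum_{i\le j}\phi^{t_j-t_i}e_i$. Now sum the second over $j$. All terms are nonnegative, and $e_j$ receives the coefficient $\sum_{i\ge j}\phi^{t_i-t_j}+u_j-1=d_j$.
\end{proof}

Let $\Delta=\operatorname{diag}(d_1,\dots,d_N)$ and $d_+=\tr\Delta$. If $f\in\mathbb R^N$ is extended by zero, then $\cQ(f)=f'(\Delta-\Sigma)f$. Hence $\Sigma\preceq\Delta$, and the eigenvalues $\lambda_1,\dots,\lambda_N$ of $I_N-\Delta^{-1/2}\Sigma\Delta^{-1/2}$ lie in $[0,1)$. Let $\mathsf n(y)=\#\{k:\lambda_k\le y\}$.

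\begin{lemma}\label{lem:weyl}
Uniformly in $0\le y\le\lambda$, $\mathsf n(y)\le\pi^{-1}N\sqrt{\bar d\bar\eta y}+o_p(N\sqrt\lambda)$.
\end{lemma}

\begin{proof}[{\bf Proof of Lemma \ref{lem:weyl}}]
Write $\|f\|_d^2=\sum_{j=1}^Nd_jf_j^2$. There is a subspace of $\mathbb R^N$ of dimension $\mathsf n(y)$ on which $\cQ(f)\le y\|f\|_d^2$. By Lemma \ref{lem:nn}, $f_j-F_j=(u_j-1)(F_j-F_{j-1})$, and so $\|f-F\|_d^2\le\cQ(f)$. On this subspace, therefore, $\|F\|_d\ge(1-\sqrt y)\|f\|_d$. The map $f\mapsto(F_1,\dots,F_N)$ is injective. We obtain a subspace of dimension $\mathsf n(y)$ on which
\begin{equation}\label{eq:string}
\sum_{j=2}^N\frac{(F_j-F_{j-1})^2}{\eta_j}\le y'\|F\|_d^2,\qquad y'=\frac y{(1-\sqrt y)^2}.
\end{equation}

Fix $C_1>0$. Divide $\{1,\dots,N\}$ into cells of $\ell=\lceil C_1\lambda^{-1/2}\rceil$ indices and a remainder of fewer than $\ell$ indices. Delete from the left side of \eqref{eq:string} the terms that connect different parts. The number of nonpositive eigenvalues of a direct sum is additive. Hence $\mathsf n(y)\le\ell+\sum_B\mathsf n_B$, where $\mathsf n_B$ is the largest dimension of a space of functions on the cell $B$ that satisfy the analogue of \eqref{eq:string} within $B$.

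Consider $B=\{1,\dots,\ell\}$, and put $d_B=\sum_{j\in B}d_j$ and $\eta_B=X_\ell$. Regard $F$ as a function on $[0,\eta_B]$ that takes the value $F_j$ at $X_j$, is linear between these points, and is constant on $[0,X_1]$. The left side of the inequality within $B$ is then $\int F'^2$. Let
\[
\delta(x)=\sum_{j\in B:\ X_j\le x}d_j-\frac{d_Bx}{\eta_B},\qquad\delta_B=\sup_{0\le x\le\eta_B}|\delta(x)|.
\]
Since $\delta$ vanishes at both ends, integration by parts gives
\[
\sum_{j\in B}d_jF_j^2=\frac{d_B}{\eta_B}\int F^2-2\int\delta FF'.
\]
In the norm of $L^2[0,\eta_B]$, the inequality thus implies $\|F'\|^2\le y'(d_B/\eta_B)\|F\|^2+2y'\delta_B\|F\|\|F'\|$. Solving this gives $\|F'\|\le(\sqrt{y'd_B/\eta_B}+2y'\delta_B)\|F\|$. The Neumann eigenvalues of the interval are $(\pi k/\eta_B)^2$, $k\ge0$, so the min--max principle yields
\[
\mathsf n_B\le1+\frac1\pi\sqrt{y'd_B\eta_B}+\frac2\pi y'\eta_B\delta_B.
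\]
By the ergodic theorem, $\max_{j\le\ell}|X_j-j\bar\eta|$ and $\max_{j\le\ell}|\sum_{i=1}^jd_i-j\bar d|$ are $o(\ell)$ almost surely, and hence so is $\delta_B$. Also $\delta_B\le C\ell$, and $\eta_B/\ell$ converges in $L_1$. It follows that $\E\eta_B\delta_B=o(\ell^2)$.

Summing over the cells, and applying the Cauchy--Schwarz inequality to the square roots, we get
\[
\mathsf n(y)\le\ell+\frac N\ell+\frac1\pi\sqrt{y'd_+X_N}+C\lambda\sum_B\eta_B\delta_B.
\]
By stationarity the last term has mean $o(\lambda N\ell)=o(N\sqrt\lambda)$. Furthermore, $\ell=o(N\sqrt\lambda)$, $N/\ell\le N\sqrt\lambda/C_1$ and $d_+X_N/N^2\to\bar d\bar\eta$ almost surely. As $C_1$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:const}}]
We have $0\le d_+-N^2v\le C$ and $d_+\ge N$. Replacing $V/v$ by $N^2V/d_+$ therefore changes $\cR^{1/2}$ by at most $C(1+\cR^{1/2})/N$. As $1/N=o(\lambda)$, this is negligible in both bounds below.

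For the lower bound, let $g_{kl}$ be the entries of $\Delta^{1/2}\Gamma\Delta^{1/2}/d_+$ in an orthonormal eigenbasis of $\Delta^{-1/2}\Sigma\Delta^{-1/2}$. Then $g_{kk}\ge0$, and $\sum_kg_{kk}=1$ because $\Gamma$ has unit diagonal. The absolute bias $\beta$ and the variance $\sigma^2$ of $N^2V/d_+$ are
\[
\beta=\sum_kg_{kk}\lambda_k,\qquad\sigma^2=2\sum_{k,l}g_{kl}^2(1-\lambda_k)(1-\lambda_l)\ge2(1-\lambda)^2\sum_{k:\ \lambda_k\le\lambda}g_{kk}^2.
\]
Let $\Theta=\sum_k(\lambda-\lambda_k)_+^2$. Two applications of the Cauchy--Schwarz inequality give
\[
\lambda\le\beta+\sum_kg_{kk}(\lambda-\lambda_k)_+\le\beta+\frac{\sigma\sqrt{\Theta/2}}{1-\lambda}\le(\beta^2+\sigma^2)^{1/2}\Big(1+\frac\Theta{2(1-\lambda)^2}\Big)^{1/2}.
\]
By Lemma \ref{lem:weyl},
\[
\Theta=2\int_0^\lambda(\lambda-y)\mathsf n(y)\,dy\le\frac8{15\pi}N\sqrt{\bar d\bar\eta}\,\lambda^{5/2}+o_p(1)=8+o_p(1).
\]
Since $\Theta$ does not depend on $\Gamma$, we have $\beta^2+\sigma^2\ge(1-o_p(1))\lambda^2/5$ uniformly in $\Gamma$.

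For the upper bound, note that $k_{\rm QS}$ is a Lipschitz characteristic function with $1-k_{\rm QS}(y)\le y^2/10$, $|k_{\rm QS}(y)|\le C/(1+y^2)$ and $\int k_{\rm QS}^2=6\pi/5$. Apply Lemma \ref{lem:nn} to the function equal to $0$ for $j\le0$, to $x_j$ for $1\le j\le N$, and to $X_N$ for $j>N$. Since $x_j=X_{j-1}+u_j\eta_j$, induction gives $F_j=X_j$ for $0\le j\le N$ and $F_j=X_N$ afterwards. Hence $\cQ(f)=X_N$. By \eqref{eq:bias},
\[
0\le\frac{N^2(v-\E_DV)}{d_+}\le\frac{X_N}{5b^2d_+}=(1+o_p(1))\frac\lambda5.
\]
Because $\Sigma\preceq\Delta$,
\[
N^4\var_DV=2\tr(\Gamma\Sigma)^2\le2\tr(\Gamma\Delta)^2\le2\sum_{i=1}^Nd_iY_i,\qquad Y_i=\sum_{j\in\mathbb Z}d_jk_{\rm QS}^2\Big(\frac{x_j-x_i}b\Big).
\]
We have $|x_j-x_0|\ge c|j|-1$. So $Y_0/b$ is bounded, and the terms with $|j|>C_1b$ contribute at most $C/C_1^3$ to it. For $|j|\le C_1b$ the ergodic theorem allows us to replace first $x_j-x_0$ by $j\bar\eta$ and then, after summation by parts, $d_j$ by $\bar d$. The remaining Riemann sum shows that $Y_0/b\to6\pi\bar d/(5\bar\eta)$ almost surely, and hence in $L_1$. By stationarity,
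\[
\var_D\Big(\frac{N^2V}{d_+}\Big)\le(1+o_p(1))\frac{12\pi b}{5N\bar\eta}=(1+o_p(1))\frac{4\lambda^2}{25}.
\]
Squared bias and variance add up to at most $(1+o_p(1))\lambda^2/5$.
\end{proof}

\subsection{Residuals and Tests}
\begin{proof}[{\bf Proof of Theorem \ref{th:resid}}]
Let $z$ be the vector of errors at all observed dates, and let $\Pi$ select the $N$ entries in the window. Let $H$ be the matrix whose $i$th row holds the weights of $\tilde m(t_i/n)$, $i\le N$. The vector of residuals is $(\Pi-H)z-\beta$, where $\beta_i=\E_D\tilde m(t_i/n)-m(t_i/n)$.

The process $D_t-p$ is a stable AR(1) with bounded martingale difference innovations. By Doob's inequality, $M_n=\max_{t\le n}|\sum_{s\le t}(D_s-p)|=O_p(\sqrt n)=o_p(n\tilde h)$. Put $\omega_t=(t-t_i)/(n\tilde h)$. For large $n$ the pilot windows lie inside the sample, and $\sum_t\omega_tK(\omega_t)=0$ by symmetry. Summation by parts gives, for all $i\le N$ and with probability tending to one,
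\[
\sum_tK(\omega_t)D_t\ge cn\tilde h,\qquad\Big|\sum_t\omega_tK(\omega_t)D_t\Big|\le CM_n.
\]
The first bound implies $\|H\|_F^2\le N\max_{i,j}H_{ij}\le Ch/\tilde h$. Together with a Taylor expansion, the two bounds imply $\max_i|\beta_i|\le C(\tilde h^2+M_n/n)$ for all $m\in\mathcal M$.

Let $V^\circ=z'(\Pi-H)'A(\Pi-H)z$. Then $V^\circ-V=z'Mz$ with $M=H'AH-H'A\Pi-\Pi'AH$, and $\|M\|_*\le\|A\|_F(\|H\|_F^2+2\|H\|_F)$. The mean of $z'Mz$ is at most $C\|M\|_*$ in absolute value. By \eqref{eq:qf}, so is its standard deviation. Therefore
\begin{equation}\label{eq:vcirc}
\|V^\circ-V\|_2\le C\|A\|_F\sqrt{h/\tilde h}.
\end{equation}
If $m$ is constant, then $\hat V=V^\circ$. Under $P_\phi$ we have $\|V-v\|_2\ge c\|A\|_F$ by Lemma \ref{lem:risk}(ii). This proves (i).

In general, $\hat V-V^\circ=\beta'A\beta-2\beta'A(\Pi-H)z$. As $A$ is positive semidefinite,
\[
\|\beta'A(\Pi-H)z\|_2\le C(\beta'A^2\beta)^{1/2}\le C(\|A\|\,\beta'A\beta)^{1/2}\le C(\|A\|_F+\beta'A\beta).
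\]
Moreover, $\beta'A\beta\le CN^{-2}\cF_1\max_i\beta_i^2$. Combining these bounds with \eqref{eq:vcirc}, $v\asymp1/N$ and claim (U), we find
\[
\frac{\|\hat V-V\|_2}v\le C\Big(\frac{\sqrt\cF}N+\frac{\cF_1}N\max_i\beta_i^2\Big)=O_p\Big(\sqrt{\ell/T}+\ell\tilde h^4+\ell/n\Big),
\]
uniformly over $\cP\times\mathcal M$. Since $\ell/n\le\sqrt{\ell/T}$, part (ii) follows from Theorem \ref{th:markov}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:test}}]
Let $\epsilon=\cE/N+\cF_1/N^2$. By \eqref{eq:restart}, which holds for any $\ell>1$, we have $\epsilon=O_p(\ell^{-1-a}+\ell/T)=O_p(T^{-(1+a)/(2+a)})$. It suffices to bound the level error by $C\epsilon$ when $\epsilon\le1$ and $w_i\le\bar w/N$.

Put $Z=S/\sqrt v$, and write the errors in the window as $fZ+z^\perp$ with $f=\Sigma w/\sqrt v$. Then $z^\perp$ is independent of $Z$, its covariance matrix is at most $\Sigma$, and $\max_i|f_i|\le C/\sqrt N$. We have $V/v=\kappa Z^2+2YZ+W$, where
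\[
\kappa=f'Af/v\le C\epsilon,\qquad Y=f'Az^\perp/v,\qquad W=(z^\perp)'Az^\perp/v.
\]
Here $Y^2\le\kappa W$. By Lemma \ref{lem:risk}(i) and the Gaussian case of \eqref{eq:qf}, $|\E_DW-1|\le C\epsilon$ and $\var_DW\le C\epsilon$.

Let $x=\Phi^{-1}(1-\alpha/2)$, and let $\Psi(\kappa,Y,W)$ be the probability over $Z$ that $Z^2>x^2(\kappa Z^2+2YZ+W)$. This function is bounded and even in $Y$, and $\Psi(0,0,1)=\alpha$. It is smooth near $(0,0,1)$, where the quadratic in $Z$ has two simple roots. Hence, for all $\kappa\ge0$, $Y$ and $W$,
\[
|\Psi(\kappa,Y,W)-\alpha-\partial_W\Psi(0,0,1)(W-1)|\le C\big(\kappa+Y^2+(W-1)^2\big).
\]
Taking expectations over $z^\perp$ gives the bound $C\epsilon$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alexander, S., J. Bernasconi, W. R. Schneider and R. Orbach (1981). Excitation dynamics in random one-dimensional systems. \emph{Reviews of Modern Physics} 53.

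Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. \emph{Econometrica} 59.

B\"uhlmann, P. (1998). Sieve bootstrap for smoothing in nonstationary time series. \emph{Annals of Statistics} 26.

Cameron, A. C., J. B. Gelbach and D. L. Miller (2008). Bootstrap-based improvements for inference with clustered errors. \emph{Review of Economics and Statistics} 90.

Caputo, P. and A. Faggionato (2009). Diffusivity in one-dimensional generalized Mott variable-range hopping models. \emph{Annals of Applied Probability} 19.

Croydon, D. A., R. Fukushima and S. Junk (2023). Anomalous scaling regime for one-dimensional Mott variable-range hopping. \emph{Annals of Applied Probability} 33.

Datta, D. D. and W. Du (2012). Nonparametric HAC estimation for time series data with missing observations. International Finance Discussion Paper 1060, Federal Reserve Board.

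Friedrich, M., S. Smeekes and J.-P. Urbain (2020). Autoregressive wild bootstrap inference for nonparametric trends. \emph{Journal of Econometrics} 214. arXiv:1807.02357.

Kawazu, K. and H. Kesten (1984). On birth and death processes in symmetric random environment. \emph{Journal of Statistical Physics} 37.

Leung, M. P. (2023). Network cluster-robust inference. \emph{Econometrica} 91.

M\"uller, U. K. and M. W. Watson (2022). Spatial correlation robust inference. \emph{Econometrica} 90.

Nishi, M. and T. Yamagata (2026). Two-point dependent wild bootstrap for weakly dependent estimating equations. arXiv:2609.32369.

Paparoditis, E. and D. N. Politis (2001). Tapered block bootstrap. \emph{Biometrika} 88.

Politis, D. N. and J. P. Romano (1995). Bias-corrected nonparametric spectral estimation. \emph{Journal of Time Series Analysis} 16.

Priestley, M. B. (1962). Basic considerations in the estimation of spectra. \emph{Technometrics} 4.

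Rho, S.-H. and T. J. Vogelsang (2019). Heteroskedasticity autocorrelation robust inference in time series regressions with missing data. \emph{Econometric Theory} 35.

Shao, X. (2010). The dependent wild bootstrap. \emph{Journal of the American Statistical Association} 105.

Smeekes, S. and J.-P. Urbain (2014). A multivariate invariance principle for modified wild bootstrap methods with an application to unit root testing. GSBE Research Memorandum RM/14/008, Maastricht University.

Sun, Y., P. C. B. Phillips and S. Jin (2008). Optimal bandwidth selection in heteroskedasticity--autocorrelation robust testing. \emph{Econometrica} 76.

Welford, B. P. (1962). Note on a method for calculating corrected sums of squares and products. \emph{Technometrics} 4.
\endgroup

\end{document}
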